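\documentclass[11pt,a4paper]{article}

\usepackage{enumitem}
\usepackage[utf8]{inputenc}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\freq}{\operatorname{freq}}

\begin{document}

\title{A counting proof that normality is incompressibility\\
  in shifts of finite type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of \'Alvarez and Carton that a
  sequence in an infinite irreducible shift of finite type is normal exactly
  when no bounded-to-one transducer compresses it within the shift.  The
  proof uses counting and the weak law of large numbers, and no entropy.  It
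  covers all periods when normality counts all occurrences of a block, and
  aperiodic shifts when it counts aligned occurrences.  For the other
  infinite irreducible shifts, the aligned statement is false.
\end{abstract}

\section{Introduction}

This paper gives an elementary proof that normality in a shift of finite type
is the same as incompressibility by finite state machines.  The theorem is
due to \'Alvarez and Carton \cite[Thm~8]{AC}.  For the full shift, it goes
back to Schnorr and Stimm~\cite{SS} and Dai \textit{et al.}~\cite{Dai}, and
it was proved directly by Becher and Heiber~\cite{BH} and by Kozachinskiy and
Shen~\cite{KS}.

The harder half is to compress a sequence which is not normal.  For the full
shift, the proof in~\cite{KS} extracts a limit distribution of blocks,
enlarges its entropy deficiency by doubling the block length, and applies a
Shannon code.  For shifts of finite type, the only proof we know is that
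of~\cite{AC}.  It passes to a power of the shift, extracts a limit Markov
measure, and obtains an entropy deficiency from the uniqueness of the measure
of maximal entropy.  It then builds a binary Shannon code and translates the
output back into the shift.  The other half of that proof goes through a
generalized Kraft inequality and the Ziv--Lempel bound by block entropy.

None of these tools is needed.  The idea is easiest to see for binary
sequences.  If a sequence is not normal, some word~$w$ is too frequent in
infinitely many of its prefixes.  Cut the sequence into blocks of a large
length~$n$, and call a block bad if $w$ is too frequent in it.  The bad
blocks have upper frequency at least some $\varepsilon > 0$ which does not
depend on~$n$.  Yet for any fixed~$s$, the weak law of large numbers says that
there are at most $2^{n-s}$ bad words once $n$ is large.  Write a bad block
as $1$ followed by an index of $n-s$ bits, and any other block~$u$ as~$0u$.
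This costs one bit on each block and saves $s$ bits on each bad one, so it
compresses as soon as $s > 1/\varepsilon$.  Inside a shift of finite type,
the cost is a constant instead of one bit, and nothing else changes.

The ingredients have known sources.  A flag followed by an index is the
textbook code of the source coding theorem \cite[Sect.~3.2]{CT}, although
there the short words go to the typical blocks.  Bad blocks and the weak law
appear in the technique of Cassels~\cite{Cassels}, used in \cite[Thm~4]{AC}
to compare definitions of normality.  Gluing code words at a fixed symbol is
as in \cite[Prop.~9]{AC}.  Playing an unbounded gain on a small set against a
bounded loss is the mechanism of the proofs by Adler and Weiss~\cite{AW} and
Bowen~\cite{Bowen} that the measure of maximal entropy is unique.  Our
contribution is to apply this mechanism directly to the lengths of code
words, which removes limit measures and entropy from the argument.  For the
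easier half, we adapt the counting argument of Becher, Carton and
Heiber~\cite{BCH}, with an observation from~\cite{KS} that handles
non-aligned occurrences.

Normality can be defined with aligned or with non-aligned occurrences, and we
treat both definitions at once.  The theorem is stated in~\cite{AC} for all
irreducible shifts, but its proof uses a proposition established for
aperiodic ones, and some restriction is in fact necessary.  With non-aligned
occurrences, the statement holds exactly when the shift is infinite.  With
aligned occurrences, it holds exactly when the shift is aperiodic or, for a
trivial reason, finite.  We prove it in all these cases and disprove it in
the others.

Section~\ref{sec:prelim} fixes the definitions.  Section~\ref{sec:law} proves
the form of the weak law that we need, and Section~\ref{sec:compress} recalls
transducers.  Section~\ref{sec:main} contains the theorem and its proof.
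Section~\ref{sec:outlook} carries the non-aligned statement over to infinite
irreducible sofic shifts.

\section{Preliminaries} \label{sec:prelim}

\subsection{Notation}

Throughout, $A$ is a finite alphabet with $|A| \ge 2$.  A \emph{word} is
finite and a \emph{sequence} is an element of~$A^\omega$.  Positions start
at~$1$, the length of a word~$u$ is~$|u|$, and $u[i..j]$ is the factor of~$u$
occupying positions $i$ to~$j$.

\subsection{Shifts of finite type and the Parry measure}

As in~\cite{AC}, a \emph{shift of finite type}~$X$ is presented by a
$\{0,1\}$-matrix~$M$ indexed by~$A$.  Call $b$ a \emph{successor} of~$a$ if
$M_{ab} = 1$.  Then $X$ consists of the sequences in which each symbol is
followed by one of its successors.  The shift is \emph{irreducible} if the
graph of~$M$ is strongly connected, which we always assume.  It is
\emph{aperiodic} if all entries of~$M^k$ are positive for some, and hence for
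all large,~$k$.  A \emph{block} is a factor of a sequence of~$X$, and $\B_n$
is the set of blocks of length~$n$.

By the Perron--Frobenius theorem \cite[Sect.~4.2]{LM}, the spectral
radius~$\lambda$ of~$M$ is an eigenvalue with positive left and right
eigenvectors $l$ and~$r$.  We scale them so that $\sum_a l_ar_a = 1$.  The
\emph{Parry measure}~$\mu$ is the law of the stationary Markov chain with
initial probabilities $l_ar_a$ and transition probabilities
$M_{ab}r_b/(\lambda r_a)$.  We write $\mu(u)$ for the probability that the
chain starts with~$u$, and $\mu(S) = \sum_{u \in S}\mu(u)$ for
$S \subseteq \B_n$.  Each block satisfies
$\mu(a_1 \cdots a_n) = l_{a_1}r_{a_n}\lambda^{1-n}$.  Hence there is a
constant $c \ge 1$ such that
\begin{equation} \label{eq:count}
  c^{-1}\lambda^n\mu(S) \le |S| \le c\lambda^n\mu(S)
  \qquad\text{for all } n \ge 0 \text{ and } S \subseteq \B_n .
\end{equation}
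In particular $|\B_n| \le c\lambda^n$.

If $X$ is infinite, then $|\B_n|$ is unbounded, so $\lambda > 1$ and some
symbol has two successors.  An aperiodic shift is infinite, since the symbols
at positions $1, k+1, 2k+1, \ldots$ can be chosen freely when $M^k$ is
positive.

\subsection{Normality}

Occurrences of a word~$w$ of length $\ell \ge 1$ are counted with a
\emph{step}~$d$.  We take $d = 1$ in the \emph{non-aligned sense} and
$d = \ell$ in the \emph{aligned sense}, and we set
\begin{displaymath}
  N_w(u) = d \cdot |\{ i \ge 0 : u[id+1..id+\ell] = w \}| .
\end{displaymath}

\begin{definition}
  A sequence $x \in X$ is \emph{normal}, in the chosen sense, if
  $N_w(x[1..j])/j$ tends to~$\mu(w)$ as $j \to \infty$ for each non-empty
  word~$w$.
\end{definition}

In both senses, $N_w(x[1..j])$ is non-decreasing in~$j$, and
\begin{gather}
  |u| - \ell \le \sum_{w \in A^\ell} N_w(u) \le |u|, \label{eq:sum} \\
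  N_w(uv) \le N_w(u) + N_w(v) + \ell
  \qquad\text{if $\ell$ divides $|u|$.} \label{eq:cut}
\end{gather}

Given $x \in X$ and $S \subseteq \B_n$, write $x = u_1u_2\cdots$ with
$|u_i| = n$.  The \emph{upper frequency} of~$S$ in~$x$ is
\begin{displaymath}
  \freq_x(S) = \limsup_{m \to \infty} \frac{|\{ i \le m : u_i \in S \}|}{m}.
\end{displaymath}
If $x$ is normal in either sense, then
\begin{equation} \label{eq:freq}
  \freq_x(S) \le n\mu(S),
\end{equation}
because a word~$u$ appears at most $N_u(x[1..mn]) = mn\mu(u) + o(m)$ times
among $u_1,\ldots,u_m$.

\section{The weak law of large numbers} \label{sec:law}

The next lemma is an instance of the weak law for finite irreducible Markov
chains.  We include a standard proof, so that the argument is self-contained.

\begin{lemma} \label{lem:law}
  Let $w \in \B_\ell$ with $\ell \ge 1$, and let $\varepsilon > 0$.  In the
  aligned sense, assume that $X$ is aperiodic.  Then
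  \begin{displaymath}
    \lim_{n \to \infty}
    \mu\bigl(\{ u \in \B_n : N_w(u) > (\mu(w)+\varepsilon)n \}\bigr) = 0 .
  \end{displaymath}
\end{lemma}
\begin{proof}
  Draw a sequence~$z$ according to~$\mu$.  The windows
  $Z_i = z[id+1..id+\ell]$ form a Markov chain on~$\B_\ell$ with stationary
  law~$\mu$.  Let $R$ be its transition matrix.  The chain is irreducible,
  because any $u,v \in \B_\ell$ can be joined into a block $uev$ such that
  $d$ divides~$|ue|$.  This follows from the irreducibility of~$X$ in the
  non-aligned sense, and from its aperiodicity in the aligned sense.

  If a function $g \colon \B_\ell \to \mathbb{R}$ satisfies $Rg = g$, its
  maximum propagates along transitions, so $g$ is constant.  The image of
  $I-R$ therefore has codimension one.  It consists of functions of
  $\mu$-mean zero, so it contains all of them.  Thus the function
  $f = \mathbf{1}_{\{w\}} - \mu(w)$ equals $g - Rg$ for some~$g$, and
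  \begin{displaymath}
    \Sigma_m := \sum_{i=0}^{m-1} f(Z_i)
    = g(Z_0) - g(Z_m) + \sum_{i=0}^{m-1} \bigl(g(Z_{i+1}) - (Rg)(Z_i)\bigr).
  \end{displaymath}
  The $i$-th term of the last sum is bounded and has mean zero given
  $Z_0,\ldots,Z_i$.  These terms are thus orthogonal, and
  $\mathbb{E}[\Sigma_m^2] = O(m)$.  If $m$ is the number of windows inside
  $z[1..n]$, then $dm \le n$ and $N_w(z[1..n]) \le n\mu(w) + d\Sigma_m$.  By
  Chebyshev's inequality, the measure in the statement is $O(1/n)$.
\end{proof}

\section{Finite-state compressibility} \label{sec:compress}

We use the machines of~\cite{AC}.  A \emph{transducer} has a finite set~$Q$
of states, some of them initial and some of them final, and finitely many
transitions $p \xrightarrow{a|v} q$.  Such a transition reads the symbol~$a$
and writes the possibly empty word~$v$.  Determinism is not required.  An
infinite run is \emph{accepting} if it starts in an initial state and visits
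final states infinitely often.

\begin{definition}
  A \emph{compressor} $\C \colon X \to X$ is a transducer such that each
  $x \in X$ is read by an accepting run, all such runs write the same
  sequence $\C(x) \in X$, and, for some constant~$K$, no sequence has more
  than $K$ preimages under~$\C$.
\end{definition}

An accepting run on~$x$ is fixed once and for all; our arguments apply to any
choice.  Let $\C(x[1..j])$ be the word written by its first $j$ transitions,
and let
\begin{displaymath}
  \rho_{\C}(x) = \liminf_{j \to \infty} \frac{|\C(x[1..j])|}{j}.
\end{displaymath}
The sequence~$x$ is \emph{incompressible in~$X$} if $\rho_{\C}(x) \ge 1$ for
every compressor $\C \colon X \to X$.

\section{Main result} \label{sec:main}

\begin{theorem} \label{thm:main}
  Let $X$ be an infinite irreducible shift of finite type and let $x \in X$.
  \begin{enumerate}[label=(\roman*),itemsep=0cm]
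  \item The sequence~$x$ is incompressible in~$X$ if and only if it is normal
    in the non-aligned sense.
  \item If $X$ is aperiodic, the same holds for the aligned sense.
  \end{enumerate}
\end{theorem}

The proof rests on two lemmas, in which $X$ is infinite and irreducible.  The
first one says that a compressor can substantially shorten only a few blocks.

\begin{lemma} \label{lem:few}
  Let $\C \colon X \to X$ be a compressor, $x \in X$ and $0 < \alpha < 1$.
  Cut the accepting run on~$x$ into segments
  $q_{i-1} \xrightarrow{u_i|v_i} q_i$ with $|u_i| = n$, and let
  $S_n = \{ u_i : |v_i| \le \alpha n \}$.  Then
  $|S_n| = O(\lambda^{\alpha n})$ as $n \to \infty$.
\end{lemma}
\begin{proof}
  Let the \emph{type} of the $i$-th segment consist of $q_{i-1}$, $q_i$,
  $v_i$ and the first and last symbols of~$u_i$.  Replace this one segment by
  any segment of the same type.  The run is still accepting, its input is
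  still in~$X$, and its output is still~$\C(x)$.  Hence the segments of a
  given type read at most $K$ different words.  Each $v_i$ is a block, being
  a factor of~$\C(x)$.  Since $|\B_k| \le c\lambda^k$ and $\lambda > 1$,
  \begin{displaymath}
    |S_n| \le K|Q|^2|A|^2 \sum_{0 \le k \le \alpha n} |\B_k|
          = O(\lambda^{\alpha n}). \qedhere
  \end{displaymath}
\end{proof}

The second lemma says that any small set of blocks can be shortened, at a
bounded cost for each block read.

\begin{lemma} \label{lem:code}
  There is a constant~$t$, depending only on~$X$, with the following
  property.  For all integers $1 \le s \le n$ and each $S \subseteq \B_n$
  with $\mu(S) \le \lambda^{-s}$, some deterministic one-to-one compressor
  $\C \colon X \to X$ satisfies, for each $x \in X$,
  \begin{displaymath}
    \rho_{\C}(x) \le 1 + \frac{t - s\freq_x(S)}{n}.
  \end{displaymath}
\end{lemma}
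\begin{proof}
  Let $a$ be a symbol with two distinct successors $b_0$ and~$b_1$.  Fix
  $k \ge 2$ such that $\lambda^k\mu(ab_j) \ge c^2$ for $j = 0,1$, and set
  $t = k + |A|$.  For each $m \ge 0$, the blocks of length $m+k$ starting
  with~$ab_j$ have total measure $\mu(ab_j)$.  By~\eqref{eq:count}, there are
  at least $c\lambda^m$ of them.

  Again by~\eqref{eq:count}, $|\B_n| \le c\lambda^n$ and
  $|S| \le c\lambda^{n-s}$.  We can therefore assign distinct code words
  \begin{itemize}[itemsep=0cm]
  \item to the elements of $\B_n \setminus S$, among the blocks of length
    $n+k$ starting with~$ab_0$;
  \item to the elements of~$S$, among the blocks of length $n-s+k$ starting
    with~$ab_1$.
  \end{itemize}
  No code word is a prefix of another one.  By irreducibility, the code word
  of~$u$ extends, by fewer than $|A|$ symbols, to a word~$\gamma(u)$ such
  that $\gamma(u)a$ is a block.  The words $\gamma(u)$ still form a prefix
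  code, and all their infinite concatenations lie in~$X$.

  The transducer~$\C$ stores its input until it holds a block~$u$ of
  length~$n$, writes $\gamma(u)$, and starts again.  All its states are
  final.  It is deterministic and one-to-one, and it maps $X$ into~$X$.  The
  bound follows from $|\gamma(u)| \le n+t$ for all~$u$ and
  $|\gamma(u)| \le n+t-s$ for $u \in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The same argument proves (i) and~(ii).

  Suppose that $x$ is normal.  Let $\C$ be a compressor, let
  $0 < \alpha < 1$, and let $S_n$ be as in Lemma~\ref{lem:few}.  By
  \eqref{eq:freq} and~\eqref{eq:count},
  \begin{displaymath}
    \freq_x(S_n) \le n\mu(S_n) = O(n\lambda^{(\alpha-1)n}),
  \end{displaymath}
  which tends to~$0$.  Each segment whose input is outside~$S_n$ writes more
  than $\alpha n$ symbols, so $\rho_{\C}(x) \ge \alpha(1 - \freq_x(S_n))$.
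  Letting $n \to \infty$ and then $\alpha \to 1$ gives $\rho_{\C}(x) \ge 1$.

  Suppose that $x$ is not normal, and let $\ell$ be the length of a word for
  which the definition fails.  By~\eqref{eq:sum}, the sum over
  $w \in \B_\ell$ of the differences $N_w(x[1..j])/j - \mu(w)$ tends to~$0$.
  They do not all tend to~$0$, so there are $w \in \B_\ell$ and
  $\varepsilon > 0$ such that
  \begin{equation} \label{eq:excess}
    \limsup_{j \to \infty} \frac{N_w(x[1..j])}{j} \ge \mu(w) + 3\varepsilon .
  \end{equation}
  Fix an integer $s > t/\varepsilon$, with $t$ from Lemma~\ref{lem:code}.  By
  Lemma~\ref{lem:law}, there is a multiple $n \ge \max(s,\ell/\varepsilon)$
  of~$\ell$ for which the set
  \begin{displaymath}
    S = \{ u \in \B_n : N_w(u) > (\mu(w)+\varepsilon)n \}
  \end{displaymath}
  satisfies $\mu(S) \le \lambda^{-s}$.  Write $x = u_1u_2\cdots$ with
  $|u_i| = n$.  From \eqref{eq:cut} and $N_w(u_i) \le n$, we get
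  \begin{displaymath}
    \frac{N_w(u_1 \cdots u_m)}{mn} \le
    \mu(w) + \varepsilon + \frac{\ell}{n} +
    \frac{|\{ i \le m : u_i \in S \}|}{m}.
  \end{displaymath}
  As $N_w(x[1..j])$ is non-decreasing, the upper limit in~\eqref{eq:excess}
  is unchanged when $j$ is restricted to multiples of~$n$.  Since
  $\ell/n \le \varepsilon$, it follows that $\freq_x(S) \ge \varepsilon$.
  Lemma~\ref{lem:code} now gives a compressor with
  $\rho_{\C}(x) \le 1 + (t - s\varepsilon)/n < 1$.
\end{proof}

The equivalence of the two senses of normality for aperiodic shifts was not
used, and it follows from the theorem.  The next proposition is not part of
the proof.  It settles the cases which the theorem leaves out.

\begin{proposition} \label{pro:rest}
  Let $X$ be an irreducible shift of finite type which is not aperiodic.
  Then no sequence of~$X$ is normal in the aligned sense.  If $X$ is
  infinite, $\mu$-almost every sequence is incompressible in~$X$.  If $X$ is
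  finite, every sequence is compressible in~$X$ and normal in the non-aligned
  sense.
\end{proposition}
\begin{proof}
  The alphabet splits into $p \ge 2$ classes which each sequence of~$X$
  visits cyclically \cite[Sect.~4.5]{LM}.  A block of length~$p$ starting
  outside the class of the first symbol of~$x$ has positive measure but no
  aligned occurrence in~$x$.  This proves the first claim.

  In a finite irreducible Markov chain, the frequency of each state tends
  almost surely to its stationary probability \cite[Thm~1.10.2]{Norris}.
  Applied to the chains $(Z_i)$ with $d = 1$, this shows that almost every
  sequence is normal in the non-aligned sense.  If $X$ is infinite, these
  sequences are incompressible by Theorem~\ref{thm:main}.

  If $X$ is finite, no symbol has two successors, since two different cycles
  through it would yield infinitely many sequences.  So the graph of~$M$ is a
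  single cycle, and each non-empty block has measure and non-aligned
  frequency $1/|A|$.  Each sequence of~$X$ has the form $uuu\cdots$ with
  $u \in \B_{|A|}$.  Writing $u$ for each $uu$ read is one-to-one and has
  ratio~$1/2$.
\end{proof}

Thus the aligned statement fails for infinite shifts that are not aperiodic.
For finite shifts, the aligned statement holds, both of its sides being
false, and the non-aligned one fails.

\section{Outlook} \label{sec:outlook}

An extension to sofic shifts is outlined in \cite[Sect.~6]{AC}.  The proof
above gives Theorem~\ref{thm:main}(i) for each infinite irreducible sofic
shift~$X$.  Such a shift is the set of labels of the infinite paths in a
finite strongly connected graph in which the edges leaving a vertex have
distinct labels \cite[Sect.~3.3]{LM}.  The infinite paths form an irreducible
shift of finite type over the alphabet of edges.  Normality in~$X$ refers to
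the image~$\mu$ of its Parry measure under the labelling.  Four points have
to be checked.
\begin{itemize}[itemsep=0cm]
\item Each block labels at least one path, and at most one path from each
  vertex.  So \eqref{eq:count} passes from paths to blocks, and we take a
  constant~$c$ valid for both.
\item The occurrences of~$w$ in the label of a path are the occurrences of
  the finitely many paths labelled~$w$.  So Lemma~\ref{lem:law} passes from
  paths to blocks by a union bound.
\item In Lemma~\ref{lem:few}, fix a path labelled~$x$.  The type records the
  vertices of this path at both ends of~$u_i$, in place of the first and last
  symbols of~$u_i$.
\item In Lemma~\ref{lem:code}, replace $ab_0$ and~$ab_1$ by two edges leaving
  the same vertex, and $|A|$ by the number of vertices.  Choose paths as code
  words, extend them back to that vertex, and write their labels.  These
  labels form a prefix code, because a path from a given vertex is determined
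  by its label.
\end{itemize}
The deduction of the theorem from the three lemmas is unchanged.

\end{document}
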